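\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ELBO}{\mathrm{ELBO}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Compiling Sequential Monte Carlo\\ into a Single Autoregressive Proposal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auto-encoding sequential Monte Carlo trains a generative model on a bound computed from
$K$ interacting particles. We show that one sample from a polynomially larger encoder can
match this bound. If the $K$-particle bound has gap $\Delta$, we construct an
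autoregressive proposal $q$, with exactly computable probabilities, such that with high
probability over the construction $q(x)\le e^{(1+\varepsilon)\Delta+\varepsilon}p(x\mid y)$
for every $x$. The proposal reads the whole observation sequence. Its cost is $K$ times a
polynomial number of runs of the original sampler. The result holds for every model with a
finite latent alphabet, and for any proposals, intermediate targets and unbiased resampling
rule. It extends to invertibly reparameterized continuous latent variables with locally
Lipschitz log weights. In a query model, we prove that the resulting quadratic dependence on
$K$ is optimal for the general class of particle methods we treat. We also prove that, for a
fixed variable order, annealing with Gibbs moves admits no such compilation.
\end{abstract}

\section{Introduction}

Auto-encoding sequential Monte Carlo (AESMC) \citep{le2018} and the concurrent methods of
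\citet{maddison2017} and \citet{naesseth2018} learn a model by maximizing the expected
logarithm of a sequential Monte Carlo (SMC) likelihood estimate. They extend the variational
auto-encoder (VAE) \citep{kingma2014,rezende2014} and the importance weighted auto-encoder
(IWAE) \citep{burda2016}. \citet{le2018} argue that SMC brings harder learning problems
within reach. They also find that a tight bound can coexist with a poor learned proposal.

These findings raise two questions. Can resampling achieve a bound that no inference network
of comparable size achieves alone? And when the SMC bound is good, can a good proposal be
recovered from it? Proposition~2 of \citet{le2018} settles both when the gap is exactly zero,
since the proposal must then already be the posterior. In applications the gap is positive,
and it typically grows with the length of the sequence.

We answer both questions at every value of the gap, up to polynomial overhead. For finite
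latent alphabets, and for continuous latent variables under the regularity conditions of
Proposition~\ref{prop:continuous}, we compile any SMC sampler into one autoregressive
proposal whose ordinary VAE bound matches the SMC bound to any prescribed accuracy. The
guarantee holds for every sample, not only on average. We assume no mixing, no bound on the
weights, and no accuracy of the intermediate targets. The compiled proposal reads all the
observations. We then give two query lower bounds that mark the limits of the result.

Earlier work interprets a multi-sample bound through the law of a particle selected at the
end of a run, whose Kullback--Leibler (KL) divergence from the posterior is at most the gap
\citep{cremer2017,naesseth2018,domke2019}. In general neither the density nor the
conditionals of that law are tractable, so it cannot be used in a VAE bound. Proposals can
also be fitted to samples \citep{gu2015,le2017,zhao2024}, but these methods do not guarantee
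that a small proposal matching the SMC bound exists. \citet{pareek2021} bound the size of
encoders for strongly invertible decoders.

The closest results in spirit turn counting into sampling \citep{jerrum1986,sinclair1989}.
They need estimates that are accurate on every subproblem. Recent guarantees for SMC need
accuracy on average over subproblems \citep{golowich2026}. We have only the value of one
bound on one problem, and the estimate may typically be too small by an exponential factor.
Our construction borrows the idea of ranking decisions by simulated continuations from
rollout algorithms \citep{bertsekas1997}. The new ingredients are to carry a whole,
favorably chosen population in the state of the proposal, and to charge each particle for its
descendants.

\section{Background}

\subsection{Sequential Latent Variable Models}

Fix model parameters $\theta$ and observations $y$. The latent sequence $x=x_{1:T}$ takes
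values in $\X^T$. Unless stated otherwise, $\X$ is a finite alphabet of size $m\ge2$. Write
\[
 \gamma(x)=p_\theta(x,y),\qquad Z=\sum_x\gamma(x)>0,\qquad p(x)=\gamma(x)/Z .
\]
Thus $Z$ is the marginal likelihood and $p$ is the posterior. We use no structure of $\gamma$
beyond non-negativity.

\subsection{Sequential Monte Carlo}

SMC uses proposals $q_t(x_t\mid x_{1:t-1})$ and unnormalized intermediate targets
$\gamma_t(x_{1:t})$, with $\gamma_0=1$ and $\gamma_T=\gamma$. Both may be learned and may
depend on $y$. At step $t$, each of $K$ particles is extended using $q_t$ and receives the
weight $w_t^k=\gamma_t/(\gamma_{t-1}q_t)$, evaluated on its path. The population is then
resampled so that particle $k$ has $K\bar w_t^k$ copies on average, where
$\bar w_t^k=w_t^k/\sum_jw_t^j$. The likelihood estimate is $\hat Z=\hat Z_T$, where
\[
 \hat Z_t=\prod_{s=1}^t\frac1K\sum_{k=1}^Kw_s^k .
\]
For this or any other estimate $\hat Z$, the evidence lower bound and its gap are
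\[
 \ELBO=\E\log\hat Z,\qquad \Delta=\log Z-\ELBO .
\]

\subsection{Autoregressive Proposals}

An \emph{autoregressive proposal} is a deterministic procedure that reads $x_1,x_2,\dots$ in
order and outputs a probability vector $q(\cdot\mid x_{1:t-1})$ before reading $x_t$. It may
keep a state between steps, as a recurrent network does. One pass either draws a sample or
evaluates $q(x)$ exactly. Its bound is
\[
 \ELBO_{\mathrm{VAE}}(q)=\E_{x\sim q}\log\frac{\gamma(x)}{q(x)}=\log Z-\KL{q}{p}.
\]
Our proposals contain a random seed $\xi$, which is drawn once and then frozen. Every value of
the seed defines a normalized distribution $q_\xi$.

\section{Compiling Sequential Monte Carlo}

We first isolate the property of SMC that we need. We then describe the compiled proposal and
state its guarantees. The proofs are in Appendices~\ref{app:schemes} and~\ref{app:main}.

\subsection{Particle Schemes}

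\begin{definition}\label{def:scheme}
A \emph{particle scheme} with $K$ particles and $N$ rounds is a Markov chain
$S_0,\dots,S_N$ that can be simulated from any stored state and has the following properties.
\begin{enumerate}
\item Each state lists at most $K$ particles and may hold any other information. A particle
has a prefix $v\in\bigcup_{t=0}^T\X^t$ and a coefficient $\omega>0$. The state $S_0$ is fixed
and has one particle, with empty prefix and $\omega=1$. All prefixes in $S_N$ have length $T$.
\item Each particle of $S_{n+1}$ records a parent in $S_n$ and a label in $\X\cup\{\circ\}$.
Its prefix is the prefix of its parent followed by the label. The label $\circ$ appends nothing.
\item For every particle $k$ of $S_n$ and every $a\in\X$,
\begin{equation}\label{eq:local}
 \E\Big[\sum_{j:\ \mathrm{parent}(j)=k,\ \mathrm{label}(j)\in\{a,\circ\}}\omega_{n+1}^j
 \ \Big|\ S_n\Big]\le\omega_n^k .
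\end{equation}
\end{enumerate}
The estimate of the scheme is $\hat Z=\sum_k\omega_N^k\gamma(v_N^k)$.
\end{definition}

Condition~\eqref{eq:local} says that no round overcounts any continuation of any particle in
expectation. Particles may share randomness and information. The label $\circ$ lets some
particles wait while others advance.

\begin{claim}\label{claim:schemes}
Every particle scheme satisfies $\E\hat Z\le Z$. The IWAE and SMC estimates are estimates of
particle schemes with $N=T$. This holds for any proposals, any intermediate targets and any
unbiased resampling rule, whether resampling is done at every step or adaptively.
\end{claim}

\subsection{The Compiled Proposal}\label{sec:construction}

A natural attempt is to score each possible next letter by starting a fresh SMC run there.
However, the ELBO describes only runs started from the empty prefix. In those runs a lineage
competes with other lineages, which determine how many descendants it has. We therefore keep
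the entire population, with one marked particle whose prefix is the output so far. The rest of
the population is a deterministic function of that prefix and the seed, so it does not have to
be integrated out.

A \emph{node} $u=(n,s,k)$ consists of a round, a state and a marked particle. Its coefficient
is written $\omega(u)$. A \emph{rollout} from $u$ simulates the scheme from $S_n=s$ to round
$N$. The \emph{children} of $u$ in that rollout are the nodes $(n+1,S_{n+1},j)$ for which $j$
has parent $k$. Given a threshold $z>0$, the rollout produces a reward and a charge,
\begin{equation}\label{eq:RC}
 R_u=\frac{\sum_{j\text{ in }S_N\text{ descended from }k}\omega_N^j\gamma(v_N^j)}
          {\max(\hat Z,z)},\qquad
 C_u=\frac{\#\{\text{descendants of }k\text{ in rounds }n,\dots,N\}}{K(N+1)} .
\end{equation}
A particle counts as its own descendant. Both quantities lie in $[0,1]$. For $n<N$, the reward
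$R_u$ is the sum of the rewards of the children of $u$.

The expected reward of a node can be too small to estimate. Discarding nodes below a fixed
cutoff is awkward, because a node can have $K$ children and the losses could compound from
round to round. The charge avoids this. It makes every node with a tiny expected reward
unprofitable, while the total charge over a whole run is at most one.

For $\varepsilon,\rho,\delta\in(0,1)$, set
\begin{equation}\label{eq:parameters}
\begin{gathered}
 \eta=\frac{\varepsilon}{9N},\qquad \lambda=\frac{\varepsilon\rho}{3},\qquad
 \ell=2\log\frac{12m^{T+1}N}{\eta\delta},\\
 J=\Big\lceil\frac{(m+1)\ell}{\eta}\Big\rceil,\qquad
 M=\Big\lceil\frac{6K(N+1)\ell}{\eta^2\lambda}\Big\rceil .
\end{gathered}
\end{equation}
The \emph{score} of a rollout from a node $u$ in round $n$ is
\begin{equation}\label{eq:score}
 Y_u=R_u-\lambda C_u-3\eta(N-n)(R_u+\lambda C_u).
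\end{equation}
The last term is a reserve that pays for estimation errors in later rounds.
Algorithm~\ref{alg} defines the proposal. We write $t_+=\max(t,0)$ and break ties by a fixed rule.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{a particle scheme, a threshold $z$, the parameters \eqref{eq:parameters}, and a seed
with independent parts $\xi_0,\dots,\xi_{N-1}$}
Let $u$ be the node of $S_0$.\;
\For{$n=0,\dots,N-1$, taking the randomness for all rollouts and nominations from $\xi_n$,}{
 Make $JM$ rollouts from $u$. Each nominates at most one child of $u$, choosing $u'$ with
 probability $R_{u'}$. The first $J$ nominees (all of them, if there are fewer) are the
 \emph{candidates}.\;
 For each candidate $u'$, let $\hat V(u')$ be the mean score of $M$ new rollouts from $u'$.\;
 For each label $a\in\X\cup\{\circ\}$, let $\psi_a$ be the largest value of
 $\hat V(u')_+/\omega(u')$ among candidates with that label, attained at $u_a$. Set
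 $\psi_a=0$ if there are none. Put $\Psi=\sum_{a\in\X}\psi_a$.\;
 \uIf{$\psi_\circ=\Psi=0$}{emit any remaining letters uniformly and stop.\;}
 \uElseIf{$\psi_\circ\ge\Psi$}{set $u\leftarrow u_\circ$.\;}
 \Else{emit the letter $a\in\X$ with probability $\psi_a/\Psi$ and set $u\leftarrow u_a$.\;}
}
\caption{The compiled proposal $q_\xi$}\label{alg}
\end{algorithm}

Once $\xi$ is frozen, the emitted letters are the only source of randomness, and their
probabilities are computed exactly. Hence $q_\xi$ is an autoregressive proposal. Its recurrent
state is a single node. We measure its cost in rollouts, each of which is a final segment of
one run of the scheme. The bookkeeping takes $O(KN)$ arithmetic operations per rollout.

\subsection{Guarantees \& Implications for Learning}

Let $\mu(z)=\E\min(\hat Z,z)$ be the truncated mean of the estimate. Our first result says that
every sample from the compiled proposal has an importance weight of nearly $\mu(z)$ or more.

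\begin{theorem}\label{thm:main}
Consider any particle scheme on a finite alphabet, and suppose that $\mu(z)\ge\rho z$. With
probability at least $1-\delta$ over the seed,
\begin{equation}\label{eq:main}
 (1-\varepsilon)\,\mu(z)\,q_\xi(x)\le\gamma(x)\qquad\text{for all }x\in\X^T .
\end{equation}
For every seed, one pass uses at most
$2NJM=O(mKN^5\ell^2\varepsilon^{-4}\rho^{-1})$ rollouts.
\end{theorem}

This applies even if $\hat Z$ can vanish, in which case $\ELBO=-\infty$. When the ELBO is
finite, taking $z$ to be an empirical upper quantile of $\hat Z$ gives our main conclusion.

\begin{theorem}\label{thm:elbo}
Consider any particle scheme on a finite alphabet with gap $\Delta<\infty$, and let
$\varepsilon,\delta\in(0,1)$. There is an autoregressive proposal $q_\xi$, built from rollouts
without knowledge of $Z$ or $\Delta$, such that with probability at least $1-\delta$,
\begin{equation}\label{eq:pointwise}
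 q_\xi(x)\le e^{(1+\varepsilon)\Delta+\varepsilon}\,p(x)\qquad\text{for all }x .
\end{equation}
On this event,
\[
 \ELBO_{\mathrm{VAE}}(q_\xi)\ \ge\ \ELBO-\varepsilon(1+\Delta).
\]
One pass uses
$O\big(mKN^5\varepsilon^{-6}\,[\,T\log m+\log(N/(\varepsilon\delta))\,]^2\big)$ rollouts.
\end{theorem}

For continuous latent variables we compile the leading binary digits of the reparameterization
noise. The number of digits needed is only logarithmic in a Lipschitz constant. That constant
may therefore grow exponentially with $T$, as it can for recurrent networks.

\begin{proposition}\label{prop:continuous}
Consider IWAE or SMC with gap $\Delta<\infty$, in which $x_t=F_t(e_t,x_{1:t-1})$ with $e_t$
uniform on $(0,1)^d$. Assume that each $F_t(\cdot,x_{1:t-1})$ is a bijection onto the latent
space that can be evaluated in both directions. Let $G(e)=\gamma(x)/\prod_tq_t(x_t\mid x_{1:t-1})$.
Put $\tau=\varepsilon^3/(1536KdT)$, and assume that $\log G$ is $\Lambda$-Lipschitz in the
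maximum norm on $[\tau,1-\tau]^{dT}$. Then Theorem~\ref{thm:elbo} holds for densities. In the
cost, $m=2$ and both $T$ and $N$ are replaced by $bdT$, where
$b=\lceil\log_2\max(1/\tau,\,6\Lambda/\varepsilon)\rceil$.
\end{proposition}

\paragraph{Model learning.}
By a union bound, one seed serves any finite collection of parameter values and observation
sequences with finite gaps. The cost is polynomial in the logarithm of the size of the
collection. Over such a collection, the AESMC objective is therefore matched, to the accuracy
in Theorem~\ref{thm:elbo}, by a plain VAE objective. The generative model is unchanged, and the
amortized encoder has no new trainable parameters.

\paragraph{Proposal learning.}
However poor the proposals $q_t$ are, a good SMC bound yields a good proposal. Moreover,
because \eqref{eq:pointwise} is pointwise, any student network $q'$ satisfies
\[
 \KL{q'}{p}\le\KL{q'}{q_\xi}+(1+\varepsilon)\Delta+\varepsilon .
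\]
A bound on $\KL{q_\xi}{p}$ alone would not imply this.

\paragraph{Intermediate targets.}
\citet{le2018} show that, for $K>1$, a zero gap requires intermediate targets equal to the
posterior marginals and proposals equal to the posterior conditionals. Theorem~\ref{thm:elbo}
gives a counterpart for positive gaps. The measure
$\tilde\gamma=Ze^{-(1+\varepsilon)\Delta-\varepsilon}q_\xi$ lies below $\gamma$, and its
normalized marginals and conditionals can be computed exactly. So SMC implicitly provides
perfect targets and proposals for a part of the posterior, and the gap determines how large a
part is guaranteed.

\paragraph{Look-ahead.}
The compiled proposal depends on all of $y$, even if $q_t$ sees only $y_{1:t}$. This cannot be
avoided. Let the $x_t$ be independent fair bits and let $y_{t+1}$ be a noisy copy of $x_t$. A
one-sample proposal that cannot see $y_{t+1}$ when it draws $x_t$ has an average gap of order
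at least $T$. The gap of bootstrap SMC tends to zero as $K\to\infty$.

\section{Limits of Compilation}\label{sec:limits}

For lower bounds we give access to the model through an oracle that returns $\gamma_t(v)$ for
any prefix $v$. The \emph{cost} of an autoregressive proposal is the largest number of queries
it makes in one pass. Its seed is independent of the model, so queries used for training count
toward the cost. Other computation is free. The proofs are in Appendix~\ref{app:limits}.

\subsection{The Number of Particles}

Theorem~\ref{thm:elbo} uses a number of rollouts proportional to $K$, each with $K$ particles.
The total cost is quadratic in $K$, and this exponent is optimal for Definition~\ref{def:scheme}.

\begin{theorem}\label{thm:quadratic}
Let $K=2^b\ge16$ and $T=17b$. There are a random model on $\{0,1\}^T$ and a particle scheme,
with $K$ particles, $T$ rounds and $2K$ queries, whose gap is always zero. Every autoregressive
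proposal of cost at most $K^2/100-1$ has $\E\,\KL{q}{p}\ge2\log K-1$.
\end{theorem}

On this family, Theorem~\ref{thm:elbo} attains any fixed positive gap, with high probability,
at cost $K^2(\log K)^{O(1)}$. The scheme in Theorem~\ref{thm:quadratic} lets particles share
information. The theorem does not exclude a smaller exponent for SMC with multinomial
resampling and independent proposals.

\subsection{Markov Chain Moves}

A particle scheme extends, copies and deletes prefixes, but never edits them. Allowing edits
changes the answer, as annealed importance sampling (AIS) \citep{neal2001} shows.

\begin{theorem}\label{thm:mcmc}
For every sufficiently large $T$ divisible by $5$, there is a random model on $\{0,1\}^T$, with
a fixed variable order, for which the following hold.
\begin{enumerate}
\item For every $\varepsilon\in(0,1)$, AIS with a geometric path and single-site Gibbs sweeps
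has gap at most $\varepsilon$ using $O(T^3/\varepsilon)$ queries.
\item Every autoregressive proposal of cost at most $2^{T/10}/8-1$ has
$\E\,\KL{q}{p}\ge T/8-1$.
\item Every particle scheme for which $K$, $N$ and the number of queries per run are at most
$2^{T/100}$ has expected gap at least $T/10$.
\end{enumerate}
\end{theorem}

Part~2 is in the spirit of known hardness results for autoregressive models and encoders
\citep{lin2021,pareek2021}. It uses the fixed order in an essential way. Part~3 illustrates a
further use of compilation. A lower bound for one-sample proposals transfers to all particle
schemes, whatever proposals, intermediate targets and resampling rules they compute.

\section{Conclusions}

For finite latent alphabets, and for the continuous models of
Proposition~\ref{prop:continuous}, importance weighting and resampling add at most polynomial
power to an autoregressive encoder that sees all the data. For general particle schemes the
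cost of removing the particles is quadratic in their number. With a fixed variable order, the
cost of removing Markov chain moves can be exponential.

These are results about what an efficient encoder can compute. The polynomial in the sequence
length has high degree, and we do not show that gradient training of a standard architecture
finds the compiled proposal. Reducing that polynomial, and finding the right exponent of $K$
for multinomial SMC, remain open.

\begin{thebibliography}{99}\small
\bibitem[Agrawal et~al.(2019)]{agrawal2019} R.~Agrawal, Y.-H.~Chen, T.~Horel, and S.~Vadhan.
Unifying computational entropies via Kullback--Leibler divergence. \emph{CRYPTO}, 2019.
\bibitem[Bertsekas et~al.(1997)]{bertsekas1997} D.~Bertsekas, J.~Tsitsiklis, and C.~Wu.
Rollout algorithms for combinatorial optimization. \emph{Journal of Heuristics}, 1997.
\bibitem[Burda et~al.(2016)]{burda2016} Y.~Burda, R.~Grosse, and R.~Salakhutdinov.
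Importance weighted autoencoders. \emph{ICLR}, 2016.
\bibitem[Cremer et~al.(2017)]{cremer2017} C.~Cremer, Q.~Morris, and D.~Duvenaud.
Reinterpreting importance-weighted autoencoders. \emph{ICLR Workshop}, 2017.
\bibitem[Domke and Sheldon(2019)]{domke2019} J.~Domke and D.~Sheldon. Divide and couple: Using
Monte Carlo variational objectives for posterior approximation. \emph{NeurIPS}, 2019.
\bibitem[Golowich et~al.(2026)]{golowich2026} N.~Golowich, F.~Chen, D.~Rohatgi, R.~Singhal,
C.~Domingo-Enrich, D.~Foster, and A.~Krishnamurthy. Reject, resample, repeat: Understanding
parallel reasoning in language model inference. arXiv:2603.07887, 2026.
\bibitem[Gu et~al.(2015)]{gu2015} S.~Gu, Z.~Ghahramani, and R.~Turner.
Neural adaptive sequential Monte Carlo. \emph{NeurIPS}, 2015.
\bibitem[Haitner et~al.(2009)]{haitner2009} I.~Haitner, O.~Reingold, S.~Vadhan, and H.~Wee.
Inaccessible entropy. \emph{STOC}, 2009.
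\bibitem[Jain et~al.(2002)]{jain2002} R.~Jain, J.~Radhakrishnan, and P.~Sen. Privacy and
interaction in quantum communication complexity and a theorem about the relative entropy of
quantum states. \emph{FOCS}, 2002.
\bibitem[Jerrum et~al.(1986)]{jerrum1986} M.~Jerrum, L.~Valiant, and V.~Vazirani. Random
generation of combinatorial structures from a uniform distribution.
\emph{Theoretical Computer Science}, 1986.
\bibitem[Kingma and Welling(2014)]{kingma2014} D.~Kingma and M.~Welling.
Auto-encoding variational Bayes. \emph{ICLR}, 2014.
\bibitem[Le et~al.(2017)]{le2017} T.~A.~Le, A.~G.~Baydin, and F.~Wood.
Inference compilation and universal probabilistic programming. \emph{AISTATS}, 2017.
\bibitem[Le et~al.(2018)]{le2018} T.~A.~Le, M.~Igl, T.~Rainforth, T.~Jin, and F.~Wood.
Auto-encoding sequential Monte Carlo. \emph{ICLR}, 2018. arXiv:1705.10306.
\bibitem[Lin et~al.(2021)]{lin2021} C.-C.~Lin, A.~Jaech, X.~Li, M.~Gormley, and J.~Eisner.
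Limitations of autoregressive models and their alternatives. \emph{NAACL}, 2021.
\bibitem[Maddison et~al.(2017)]{maddison2017} C.~Maddison, D.~Lawson, G.~Tucker, N.~Heess,
M.~Norouzi, A.~Mnih, A.~Doucet, and Y.~W.~Teh. Filtering variational objectives.
\emph{NeurIPS}, 2017.
\bibitem[Massart(1990)]{massart1990} P.~Massart. The tight constant in the
Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 1990.
\bibitem[Merkle(1978)]{merkle1978} R.~Merkle. Secure communications over insecure channels.
\emph{Communications of the ACM}, 1978.
\bibitem[Naesseth et~al.(2018)]{naesseth2018} C.~Naesseth, S.~Linderman, R.~Ranganath, and
D.~Blei. Variational sequential Monte Carlo. \emph{AISTATS}, 2018.
\bibitem[Neal(2001)]{neal2001} R.~Neal. Annealed importance sampling.
\emph{Statistics and Computing}, 2001.
\bibitem[Pareek and Risteski(2021)]{pareek2021} D.~Pareek and A.~Risteski. The effects of
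invertibility on the representational complexity of encoders in variational autoencoders.
arXiv:2107.04652, 2021.
\bibitem[Rezende et~al.(2014)]{rezende2014} D.~Rezende, S.~Mohamed, and D.~Wierstra. Stochastic
backpropagation and approximate inference in deep generative models. \emph{ICML}, 2014.
\bibitem[Sinclair and Jerrum(1989)]{sinclair1989} A.~Sinclair and M.~Jerrum. Approximate
counting, uniform generation and rapidly mixing Markov chains.
\emph{Information and Computation}, 1989.
\bibitem[Zhao et~al.(2024)]{zhao2024} S.~Zhao, R.~Brekelmans, A.~Makhzani, and R.~Grosse.
Probabilistic inference in language models via twisted sequential Monte Carlo. \emph{ICML}, 2024.
\end{thebibliography}

\appendix

\section{Particle Schemes}\label{app:schemes}

\begin{proof}[Proof of Claim~\ref{claim:schemes}]
Let $\Gamma(v)$ be the sum of $\gamma(x)$ over all $x$ extending $v$. For a particle whose
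prefix $v$ is shorter than $T$, multiply \eqref{eq:local} by $\Gamma(va)$ and sum over $a$.
This shows that the expected sum of $\omega\Gamma$ over its children is at most its own value
of $\omega\Gamma$. For a particle of full length, all children have label $\circ$, and the same
inequality follows directly from \eqref{eq:local}. So $\sum_k\omega_n^k\Gamma(v_n^k)$ is a
supermartingale. It starts at $Z$ and ends at $\hat Z$.

For the second statement, consider two operations.
\begin{itemize}
\item \emph{Resampling} replaces particle $k$ by a random number of copies with conditional
mean $\bar n_k$. Each copy has coefficient $\omega^k/\bar n_k$. The particle is deleted if
$\bar n_k=0$.
\item \emph{Proposing} draws a letter $a$ with marginal law $q_t(\cdot\mid v)$, given the past
and the outcome of resampling. It turns $(v,\omega)$ into $(va,\omega/q_t(a\mid v))$.
\end{itemize}
If a round consists of resampling followed by proposing, the left side of \eqref{eq:local} is
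either $\omega_n^k$ or $0$. Such rounds therefore form a particle scheme.

In the first round we take $K$ copies of the initial particle. A later round without resampling
keeps one copy of each particle. If every later round is of this kind, we obtain the IWAE
estimate. A round with resampling uses $\bar n_k=K\bar w_t^k$, where the normalized weight
$\bar w_t^k$ is proportional to $\omega_t^k\gamma_t(v_t^k)$. All particles are deleted if all
weights vanish. The choice between these two kinds of round may depend on the state, which
gives adaptive SMC. With resampling at every step, induction on $t$ gives
\begin{equation}\label{eq:smcweights}
 \omega_t^k\gamma_t(v_t^k)=\hat Z_{t-1}w_t^k/K .
\end{equation}
Indeed, for a child $j$ of $k$, the left side at time $t+1$ is
$(\hat Z_{t-1}w_t^k/K)\,w_{t+1}^j/(K\bar w_t^k)=\hat Z_tw_{t+1}^j/K$. Summing
\eqref{eq:smcweights} over $k$ at $t=T$ recovers the SMC estimate.
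\end{proof}

\section{Proofs for Guarantees \& Implications for Learning}\label{app:main}

For a node $u$ in round $n$, define the following expectations over a rollout from $u$:
\begin{gather*}
 r(u)=\E R_u,\qquad c(u)=\E C_u,\qquad D(u)=r(u)+\lambda c(u),\\
 V(u)=\E Y_u=r(u)-\lambda c(u)-3\eta(N-n)D(u).
\end{gather*}
We will estimate $V$ to within $\eta D$. Accordingly, put
\[
 L(u)=\big(V(u)-\eta D(u)\big)_+,\qquad
 H(u)=\frac{\big(V(u)+\eta D(u)\big)_+}{\omega(u)} .
\]
From these definitions, and because a particle is its own descendant,
\begin{equation}\label{eq:basic}
 0\le L(u)\le r(u)\le D(u),\qquad D(u)\ge\frac{\lambda}{K(N+1)} .
\end{equation}
Below, $\sum_{u'}$ ranges over the children of $u$ in a rollout from $u$.

\begin{claim}\label{claim:slack}
If $n<N$, then $\E\sum_{u'}L(u')\ge V(u)+2\eta D(u)$.
\end{claim}

\begin{proof}
By \eqref{eq:RC} and the Markov property, $\E\sum_{u'}r(u')=r(u)$ and
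$\E\sum_{u'}c(u')\le c(u)$. Put $s=3\eta(N-n)-2\eta>0$. Every child satisfies
\[
 L(u')\ge V(u')-\eta D(u')=(1-s)r(u')-(1+s)\lambda c(u').
\]
Summing and taking expectations gives the lower bound $(1-s)r(u)-(1+s)\lambda c(u)$, which
equals $V(u)+2\eta D(u)$.
\end{proof}

\begin{claim}\label{claim:estimate}
For any node $u$, the mean score $\hat V(u)$ of $M$ independent rollouts satisfies
$|\hat V(u)-V(u)|\le\eta D(u)$ with probability at least $1-2e^{-\ell}$.
\end{claim}

\begin{proof}
Since $3\eta N\le1/3$ and $\lambda\le1/3$, we have $|Y_u|\le1$. Hence
$\E Y_u^2\le\E|Y_u|\le2D(u)$. Bernstein's inequality states that the mean of $M$ independent
copies of a variable with variance at most $v$, and within $B$ of its expectation, deviates by
more than $t$ with probability at most $2\exp\{-Mt^2/(2v+2Bt/3)\}$. Take $v=2D(u)$, $B=2$ and
$t=\eta D(u)$. The bound is then at most $2\exp\{-M\eta^2D(u)/6\}$. By \eqref{eq:parameters}
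and \eqref{eq:basic}, this is at most $2e^{-\ell}$.
\end{proof}

\begin{claim}\label{claim:round}
Run one round of Algorithm~\ref{alg} from a fixed node $u$. With probability at least
$1-4Je^{-\ell}$,
\begin{equation}\label{eq:round}
 \max(\psi_\circ,\Psi)\ge H(u),\qquad\text{and}\qquad
 \psi_a\le H(u_a)\ \text{ for every label $a$ with }\psi_a>0 .
\end{equation}
\end{claim}

\begin{proof}
By the Markov property, a rollout nominates a node in a set $F$ with probability
\[
 \nu(F)=\E\sum_{u'}r(u')\,\mathbf 1\{u'\in F\}.
\]
The measure $\nu$ has total mass $r(u)$. Let $\zeta=\eta D(u)/(m+1)>0$. For each label $a$, let
$F_a(t)$ be the set of nodes with label $a$ and $L/\omega\ge t$, and define
\[
 t_a=\sup\big(\{0\}\cup\{t>0:\nu(F_a(t))\ge\zeta\}\big).
\]
By continuity of the finite measure $\nu$, each $t_a$ is finite and
\begin{equation}\label{eq:quantile}
 \nu(\text{label }a,\ L/\omega>t_a)\le\zeta,\qquad
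 \nu(F_a(t_a))\ge\zeta\ \text{ if }t_a>0 .
\end{equation}

\emph{The levels $t_a$ are large enough.}
Split the children with label $a$ according to whether $L/\omega\le t_a$. For those with
$L/\omega>t_a$, use $L\le r$ and \eqref{eq:quantile}. This gives
\[
 \E\sum_{u'\text{ with label }a}L(u')\ \le\
 t_a\,\E\sum_{u'\text{ with label }a}\omega(u')+\zeta .
\]
Write the expected total coefficient of the children with label $\circ$ as $\alpha\,\omega(u)$.
By \eqref{eq:local}, $\alpha\in[0,1]$, and the corresponding total for each $a\in\X$ is at most
$(1-\alpha)\omega(u)$. Sum over the $m+1$ labels and apply Claim~\ref{claim:slack}:
\[
 V(u)+2\eta D(u)\le\omega(u)\Big(\alpha t_\circ+(1-\alpha)\sum_{a\in\X}t_a\Big)+\eta D(u).
\]
Since the $t_a$ are non-negative, it follows that
\begin{equation}\label{eq:levels}
 \max\Big(t_\circ,\sum_{a\in\X}t_a\Big)\ge H(u).
\end{equation}

\emph{The candidates reach these levels.}
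Fix a label with $t_a>0$, and imagine that the nominating rollouts continue forever. The
successive nominees are independent with law $\nu/r(u)$. Consider the first nominee that lies
in $F_a(t_a)$. The probability that it does not come from one of the first $JM$ rollouts is at
most $e^{-JM\zeta}$. The probability that it is not one of the first $J$ nominees is at most
$e^{-J\zeta/r(u)}$. Both are at most $e^{-\ell}$, because $J\zeta\ge\ell D(u)$, $MD(u)\ge1$ and
$D(u)\ge r(u)$. So, except with probability $2(m+1)e^{-\ell}$, every label with $t_a>0$ has a
candidate in $F_a(t_a)$.

\emph{The estimates are accurate.}
Condition on the candidates and apply Claim~\ref{claim:estimate} to each. Except with
probability $2Je^{-\ell}$, all of them satisfy
\[
 L(u')/\omega(u')\le\hat V(u')_+/\omega(u')\le H(u').
\]
The right inequality gives the second part of \eqref{eq:round}. The left inequality gives
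$\psi_a\ge t_a$ for every label, so the first part follows from \eqref{eq:levels}. The total
failure probability is at most $2(m+1+J)e^{-\ell}\le4Je^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each round uses at most $2JM$ rollouts, which gives the cost.

Fix $x\in\X^T$. Run Algorithm~\ref{alg} with the letters of $x$ in place of the random
emissions, and stop if one of them has probability zero. The node held at the start of round
$n$ is a function of $x$ and $\xi_0,\dots,\xi_{n-1}$. It is therefore independent of $\xi_n$,
and Claim~\ref{claim:round} applies conditionally on it. By a union bound, \eqref{eq:round}
holds in every executed round for every $x$, except with probability
\[
 4m^TNJe^{-\ell}\le\frac{12m^{T+1}N}{\eta}\,\ell e^{-\ell}
 \le\frac{12m^{T+1}N}{\eta}\,e^{-\ell/2}=\delta .
\]
Here we used $J\le3m\ell/\eta$. Fix a seed outside this exceptional event.

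At the initial node $u_0$, we have $R_{u_0}=\min(\hat Z,z)/z$ and $C_{u_0}\le1$. Since
$\mu(z)/z\ge\rho$,
\begin{equation}\label{eq:root}
 H(u_0)\ge V(u_0)\ge\Big(1-\frac\varepsilon3\Big)\frac{\mu(z)}z-\frac43\lambda
 \ge\Big(1-\frac{7\varepsilon}9\Big)\frac{\mu(z)}z>0 .
\end{equation}
Take any $x$ with $q_\xi(x)>0$. Let $u_n$ be the node held after $n$ rounds and let $v_n$ be
its prefix. We show by induction that
\begin{equation}\label{eq:invariant}
 q_\xi(v_n)\,H(u_0)\le H(u_n),
\end{equation}
where $q_\xi(v)$ is the probability of the prefix $v$. This is an equality for $n=0$. If it
holds at $n<N$, then $H(u_n)>0$. By \eqref{eq:round}, the algorithm does not fall back to
uniform letters. If it moves to $u_\circ$, the prefix is unchanged and
$H(u_{n+1})\ge\psi_\circ\ge H(u_n)$. If it emits $a$, then $\Psi\ge H(u_n)$ and
\[
 q_\xi(v_na)H(u_0)\le\frac{\psi_a}{\Psi}H(u_n)\le\psi_a\le H(u_{n+1}).
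\]
This proves \eqref{eq:invariant}.

At $n=N$ we have $v_N=x$ and $r(u_N)\le\omega(u_N)\gamma(x)/z$. Also
$V(u_N)+\eta D(u_N)\le(1+\eta)r(u_N)$. Hence $H(u_N)\le(1+\eta)\gamma(x)/z$. Combining this with
\eqref{eq:root} and \eqref{eq:invariant} gives \eqref{eq:main}, because
$(1-7\varepsilon/9)/(1+\eta)\ge1-\varepsilon$.
\end{proof}

The next claim converts the ELBO into a truncated mean. Passing from an average bound to a
pointwise one by truncation is familiar from the substate theorem of \citet{jain2002}.

\begin{claim}\label{claim:threshold}
Suppose that $\E\hat Z\le Z$ and $\Delta<\infty$. From $O(\varepsilon^{-4}\log(4/\delta))$
independent runs one can compute $z>0$ such that, with probability at least $1-\delta/2$,
\[
 \mu(z)\ge\frac{\varepsilon^2}{64}\,z,\qquad
 \log\frac Z{\mu(z)}\le(1+\varepsilon)\Delta+\frac\varepsilon3 .
\]
\end{claim}

\begin{proof}
Put $\sigma=\varepsilon^2/16$ and make $\lceil8\sigma^{-2}\log(4/\delta)\rceil$ runs. Let $z$
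be the smallest observed value that is exceeded by at most a fraction $\sigma/2$ of the runs.
It is almost surely positive, since $\Delta<\infty$. More than a fraction $\sigma/2$ of the runs
are at least $z$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990} states that
the empirical distribution function of $n$ independent samples has uniform error greater than
$t$ with probability at most $2e^{-2nt^2}$. Taking $t=\sigma/4$, we find that with probability
at least $1-\delta/2$ a new run satisfies
\[
 \Prob(\hat Z\ge z)\ge\sigma/4,\qquad \pi:=\Prob(\hat Z>z)\le\sigma .
\]
The first inequality gives $\mu(z)\ge\varepsilon^2z/64$.

Let $h=\log(Z/\mu(z))\ge0$. Write $\log\hat Z=\log\min(\hat Z,z)+(\log(\hat Z/z))_+$. By
Jensen's inequality, the first term has mean at most $\log\mu(z)$. The second has mean zero if
$\pi=0$. Otherwise, Jensen's inequality conditional on $\hat Z>z$, together with $z\ge\mu(z)$,
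gives
\[
 \E\big(\log(\hat Z/z)\big)_+\le\pi\log\frac Z{\pi z}
 \le\pi\log\frac1\pi+\pi h\le\sqrt\sigma+\sigma h .
\]
Thus $-\Delta\le-h+\sqrt\sigma+\sigma h$. Rearranging gives
$h\le(\Delta+\sqrt\sigma)/(1-\sigma)\le(1+\varepsilon)\Delta+\varepsilon/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:elbo}]
Use an independent part of the seed to compute $z$ as in Claim~\ref{claim:threshold}. Apply
Theorem~\ref{thm:main} with accuracy $\varepsilon'=\varepsilon/6$, with
$\rho=\varepsilon^2/64$, and with failure probability $\delta/2$. Since
$-\log(1-\varepsilon')\le\varepsilon/5$, every $x$ with $q_\xi(x)>0$ satisfies
\[
 \log\frac{q_\xi(x)}{p(x)}\le\log\frac Z{\mu(z)}+\frac\varepsilon5
 \le(1+\varepsilon)\Delta+\varepsilon .
\]
Averaging over $q_\xi$ gives the bound on the ELBO. The cost follows by substitution.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:continuous}]
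In the noise coordinates, the posterior has density $G/Z$. Divide the noise cube into cells of
side $2^{-b}$. Index each cell $Q$ by its $bdT$ leading digits, ordered by time, and set
\[
 \gamma^{(b)}(Q)=2^{-bdT}\inf_{e\in Q}G(e).
\]
Run the original sampler, but draw the leading digits of each $e_t^k$ one per round. The
remaining digits of $e_t^k$ are drawn in the last round for time $t$ and kept as auxiliary
state. Resampling uses the original full-precision weights. Every round consists of the two
operations in Appendix~\ref{app:schemes}, with a fair bit as the proposal. So this is a binary
particle scheme with $bdT$ rounds. Let $e^k$ be the noise of final particle $k$ and let $Q^k$ be
its cell. The calculation behind \eqref{eq:smcweights} shows that the original estimate is
$\hat Z=\sum_k\omega_N^k2^{-bdT}G(e^k)$. The estimate of the binary scheme is
$\hat Z^{(b)}=\sum_k\omega_N^k\gamma^{(b)}(Q^k)$.

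Put $\varepsilon'=\varepsilon/6$ and $\rho=\varepsilon^2/64$. Except with probability
$4\tau KdT=\varepsilon'\rho$, all noise coordinates drawn in a run lie in $[2\tau,1-2\tau]$. On
that event, every $Q^k$ lies in $[\tau,1-\tau]^{dT}$, and $\log G$ varies on it by at most
$\Lambda2^{-b}\le\varepsilon'$. Hence $\hat Z^{(b)}\ge(1-\varepsilon')\hat Z$ on that event.
Choose $z$ by applying Claim~\ref{claim:threshold} to $\hat Z$. When that choice succeeds,
\[
 \E\min(\hat Z^{(b)},z)\ge(1-\varepsilon')\big(\mu(z)-\varepsilon'\rho z\big)
 \ge(1-\varepsilon')^2\mu(z)\ge\rho z/2 .
\]
Apply Theorem~\ref{thm:main} to $\gamma^{(b)}$ with parameters $\varepsilon'$, $\rho/2$ and
$\delta/2$. At each time $t$, draw the leading digits of $e_t$ from the compiled proposal and
the other digits uniformly. This proposal is autoregressive in $t$. With probability at least
$1-\delta$, its density at $e\in Q$ is
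\[
 2^{bdT}q_\xi(Q)\le\frac{G(e)}{(1-\varepsilon')^3\mu(z)}
 \le e^{(1+\varepsilon)\Delta+\varepsilon/3+3\varepsilon/5}\,\frac{G(e)}Z .
\]
The map from $e$ to $x$ is a triangular bijection. It preserves both the autoregressive form and
ratios of densities, which proves \eqref{eq:pointwise}.
\end{proof}

\section{Proofs for Limits of Compilation}\label{app:limits}

Probabilities in this section are over the model, the seed and $x\sim q$. Let $W=p(x)/q(x)$.
Since $\E(\log W)_+\le\E W\le1$, for every $A>0$ we have
\begin{equation}\label{eq:tail}
 \E\,\KL qp=-\E\log W\ge A\,\Prob(W<e^{-A})-1 .
\end{equation}
Both lower bounds rewind the proposal to find collisions. This technique comes from the study of
inaccessible entropy \citep{haitner2009,agrawal2019}.

\begin{claim}\label{claim:rewind}
Let $q$ have cost $B$, let $\mathcal G\subseteq\{0,1\}^T$ depend on the model, and let
$\pi=\Prob(x\in\mathcal G,\ q(x)\le\tau)$. For any $h\ge2$, there is an algorithm that makes at
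most $hB$ queries and, with probability at least $\pi^h-\binom h2 2^b\tau$, outputs $h$ distinct
elements of $\mathcal G$ with the same first $b$ bits.
\end{claim}

\begin{proof}
Draw the first $b$ bits $i$ from $q$, and then draw $h$ independent completions. Given the
model, the seed and $i$, the completions are independent and identically distributed. By
Jensen's inequality, with probability at least $\pi^h$ all of them lie in $\mathcal G$ and have
$q(x)\le\tau$. For a fixed model and seed, the probability that a given pair coincides at a
string with $q(x)\le\tau$ is
\[
 \sum_{(i,x'):\ 0<q(i,x')\le\tau}q(i,x')\,q(x'\mid i)\le2^b\tau .
\]
A union bound over the pairs finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
The construction is reminiscent of the puzzles of \citet{merkle1978}. Write $x=(i,c,s)$ with
$i\in\{0,1\}^b$ and $c,s\in\{0,1\}^{8b}$. For every $c$, draw $f(c),j(c)\in\{0,1\}^b$ and
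$\kappa(c)\in\{0,1\}^{8b}$ independently and uniformly. Set
\[
 \gamma(i,c,s)=\mathbf 1\{i=f(c),\ s=\kappa(c)\},
\]
so that $Z=K^8$. All intermediate targets equal $1$, except that
$\gamma_{9b}(j(c),c)=2+\kappa(c)$, with $\kappa(c)$ read as a non-negative integer.

\emph{The scheme.}
For $b$ rounds, give every particle both possible children, with unchanged coefficients. This
produces one particle for each $i$. For the next $8b$ rounds, toss one fair coin, append its
value to every particle, and double all coefficients. The particles now share a string $c$.
Query their $K$ prefixes to learn $\kappa(c)$. In the last $8b$ rounds, append $\kappa(c)$ to
every particle, with unchanged coefficients. Every round satisfies \eqref{eq:local}. A further
$K$ queries evaluate the estimate. Exactly one particle has $\gamma=1$, so $\hat Z=K^8=Z$.

\emph{Collisions are hard to find.}
Consider an algorithm that makes at most $B'=bK^2/100$ queries and queries each of its outputs.
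We show that it outputs $b$ distinct points of the support of $\gamma$ with a common $i$ with
probability at most $K^{-2}$.

A query \emph{concerns} $c$ if it has the form $(i,c)$ or $(i,c,s)$. Other queries carry no
information. Declare $c$ \emph{opened} at the first query concerning it that equals $(j(c),c)$,
or has $s=\kappa(c)$, or is the $(K/2)$-th query concerning it. At that moment, reveal $f(c)$,
$j(c)$ and $\kappa(c)$ for free. While $c$ is unopened, these three variables are conditionally
independent given the history. The value $f(c)$ is uniform, and each of $j(c)$ and $\kappa(c)$
is uniform on at least $K/2$ remaining values. So a query that is not the $(K/2)$-th for its
string opens that string with conditional probability at most $2/K$. At most $2B'/K$ queries
are the $(K/2)$-th for their string.

Fix $i$, and let $X_i$ count the opened strings with $f(c)=i$. Let $p_t$ be the conditional
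probability that query $t$ increases $X_i$. By the preceding paragraph, on every history
\[
 \sum_tp_t\le\frac1K\Big(\frac{2B'}K+\frac{2B'}K\Big)=\frac b{25}.
\]
The variable $25^{X_i}/\prod_t(1+24p_t)$ is the final value of a martingale with mean one.
Therefore $\E\,25^{X_i}\le e^b$, and $\Prob(X_i\ge b)\le(e/25)^b\le K^{-3}$. Distinct points of
the support have distinct strings $c$, and querying such a point leaves its $c$ opened. Success
thus requires $X_i\ge b$ for some $i$, which has probability at most $K^{-2}$.

\emph{Conclusion.}
Let $q$ have cost $B\le K^2/100-1$. Take $\mathcal G$ to be the support of $\gamma$ and take
$\tau=K^{-4}$, so that $\pi=\Prob(W\ge K^{-4})$. Suppose that $\pi\ge1/2$. Apply
Claim~\ref{claim:rewind} with $h=b$, and query the outputs. This uses at most $b(B+1)\le B'$
queries and succeeds with probability at least $K^{-1}-\binom b2K^{-3}>K^{-2}$, which is a
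contradiction. So $\pi<1/2$, and \eqref{eq:tail} with $A=4\log K$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mcmc}]
Let $T=5b$, and write $x=(i,c)$ with $i\in\{0,1\}^b$ and $c\in\{0,1\}^{4b}$. Draw a uniformly
random function $f:\{0,1\}^{4b}\to\{0,1\}^b$. With $d_H$ denoting Hamming distance, set
\[
 \gamma(i,c)=\exp\{-T\,d_H(i,f(c))\}.
\]
The oracle returns $1$ on all proper prefixes. Note that $2^{4b}\le Z\le2^T$.

\emph{Part 1.}
Let $n=\lceil T^2/\varepsilon\rceil$ and let $p_l\propto\gamma^{l/n}$. Draw $x^{(0)}$ uniformly.
Obtain $x^{(l)}$ from $x^{(l-1)}$ by one Gibbs sweep for $p_l$, in coordinate order. The AIS
estimate is $2^T\prod_{l=0}^{n-1}\gamma(x^{(l)})^{1/n}$, and it uses $O(nT)$ queries.

Under every $p_l$, the string $c$ is uniform and the bits of $i$ are independent given $c$.
Hence, if $x^{(l-1)}\sim p_{l-1}$, updating the bits of $i$ produces an exact sample from $p_l$.
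The remaining updates preserve that law. By induction, $x^{(l)}\sim p_l$ for all $l$. The
function $\Phi(\beta)=\log\sum_x\gamma(x)^\beta$ is convex, and $\Phi'(l/n)=\E_{p_l}\log\gamma$.
The gap is therefore
\[
 \int_0^1\Phi'(\beta)\,d\beta-\frac1n\sum_{l=0}^{n-1}\Phi'(l/n)
 \le\frac{\Phi'(1)-\Phi'(0)}n\le\frac{Tb}n\le\varepsilon .
\]

\emph{Part 2.}
Let $q$ have cost $B$ with $B+1\le2^{b/2}/8$, and assume $b\ge6$. Take
$\mathcal G=\{(i,c):i=f(c)\}$ and $\tau=2^{-2b}$. Each query can be answered using one value of
$f$. Claim~\ref{claim:rewind} with $h=2$, followed by queries to both outputs, finds a collision
of $f$ among at most $2B+2$ evaluated points with probability at least $\pi^2-2^{-b}$. Each newly
evaluated value of $f$ is uniform, so this probability is at most
$\binom{2B+2}2\,2^{-b}\le1/32$. Hence $\pi<1/4$.

The event $W\ge2^{-2b}$ implies $q(x)\le2^{-2b}\gamma(x)\le\tau$. Its part inside $\mathcal G$
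has probability at most $\pi$. Its part outside $\mathcal G$ has probability at most
$2^{-2b}2^Te^{-T}\le1/4$. By \eqref{eq:tail} with $A=2b\log2$,
\[
 \E\,\KL qp\ge b\log2-1\ge T/8-1 .
\]

\emph{Part 3.}
We may assume that the expected gap is finite. There are finitely many models in the family, so
the gap is then finite for each of them. Apply Theorem~\ref{thm:elbo} with $\varepsilon=1/10$
and $\delta=T^{-2}$. The compiled proposal has cost at most $2^{7T/100}T^{O(1)}$, so Part~2
applies to it for large $T$. Every distribution $q$ satisfies
$\KL qp\le\max_x\log(1/p(x))\le T^2$. The exceptional seeds therefore contribute at most $1$ to
the expected divergence, and
\[
 T/8-1\le\E\,\KL{q_\xi}p\le1.1\,\E\Delta+0.1+1 .
\]
For large $T$ this gives $\E\Delta\ge T/10$.
\end{proof}

\end{document}
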